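# Sparse Offline Reinforcement Learning under Corruption: Faster Rates and a Sharp Limit for Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) in $s$-sparse linear Markov decision processes of horizon $H$, when an adversary may rewrite an $\epsilon$ fraction of the $N$ trajectories. Under sparse single-policy concentrability with constant $\kappa$, Tran et al. (2025) obtained the suboptimality gap $\tilde O(H^3\sqrt\kappa\,(s^{3/4}N^{-1/4}+\sqrt{s\epsilon}))$ and left polynomial-time learning open. Under the same assumptions, we obtain $\tilde O(H^2\sqrt\kappa\,(N^{-1/4}+\sqrt\epsilon))$, which does not depend on $s$. A convex version of our actor-critic method runs in polynomial time and pays one extra term, $H^2\sqrt{\kappa/s}$. Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time learner pays a term of order $\sqrt{\kappa/s}$, even on clean data. The factor $H^2$ is also necessary once the parameter norms may be as large as 2. Without a limit on computation, we reach $\tilde O(H^2\sqrt{\kappa(s/N+\epsilon)})$ if the state space is finite or the covered optimal policy breaks ties in a fixed order. Both terms of this rate have matching lower bounds.

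## 1 INTRODUCTION

An offline RL algorithm has to choose a policy from a log that it did not collect and cannot extend. The log may say little about most policies, and some of its records may be false. We consider both difficulties together, for linear Markov decision processes (MDPs) whose feature dimension $d$ may exceed the number $N$ of trajectories.

Learning in this regime needs structure. In a *sparse MDP*, only $s$ unknown features affect the rewards and transitions. Tran et al. (2025) showed that sparsity can be exploited even if the data cover only an optimal policy, and only along $2s$-sparse directions. Depending on its regression oracle, their pessimistic actor-critic (AC) algorithm has suboptimality

$$\tilde O\big(H^3\sqrt\kappa\,(s^{3/4}N^{-1/4}+\sqrt{s\epsilon})\big)\qquad\text{or}\qquad\tilde O\big(H^3\sqrt{\kappa s}\,(N^{-1/4}+\epsilon^{1/4})\big).\tag{1}$$

No lower bound accompanies (1). Moreover, in both cases the critic solves a problem with an $\ell_0$ constraint. Tran et al. ask for a convex replacement and conjecture that it may require a further assumption on the data. This leads to the question:

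*How small can the suboptimality be under sparse single-policy concentrability and corruption, and how much of this accuracy is available in polynomial time?*

Our results are as follows.

1. **A guarantee that does not depend on the sparsity.** Under the assumptions behind (1), we obtain $\tilde O(H^2\sqrt\kappa(N^{-1/4}+\sqrt\epsilon))$ (Theorem 5.1). Up to logarithms, this improves both bounds in (1) by a factor of at least $H\sqrt s$.

2. **A polynomial-time AC algorithm.** If $m$-sparse directions are covered, dropping the $\ell_0$ constraint adds only $O(H^2\sqrt{\kappa/m})$ (Theorem 5.2). The assumption of Tran et al. is $m=2s$. For $m\ge\sqrt N$, polynomial time costs nothing in our bound.

3. **A matching computational barrier.** For $m=2s$, no polynomial-time learner avoids an error of order $\sqrt{\kappa/s}$ unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4.2). Thus neither bound in (1) is attainable in polynomial time, and a further assumption is indeed needed.

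4. **The optimal statistical rate.** An inefficient learner attains $\tilde O(H^2\sqrt{\kappa(s/N+\epsilon)})$ when the state space is finite or ties are broken in a fixed order (Theorem 5.3). Both terms are necessary (Theorem 4.1). With neither condition we keep the $N^{-1/2}$ term, but the corruption term is weaker.

Complete proofs appear in the Appendix. They do not use the results of Tran et al.

### 1.1 Related works

| | Suboptimality gap | Polynomial time? | Extra condition |
|---|---|---|---|
| Tran et al., `SRLE2` | $H^3\sqrt\kappa(s^{3/4}N^{-1/4}+\sqrt{s\epsilon})$ | no | none |
| Tran et al., `SRLE3` | $H^3\sqrt{\kappa s}(N^{-1/4}+\epsilon^{1/4})$ | no | none |
| **Theorem 5.1** | $H^2\sqrt\kappa(N^{-1/4}+\sqrt\epsilon)$ | no | none |
| **Theorem 5.2** | $H^2\sqrt\kappa(N^{-1/4}+\sqrt\epsilon+s^{-1/2})$ | yes | none |
| **Theorem 5.3(a,b)** | $H^2\sqrt\kappa(\sqrt{s/N}+\sqrt\epsilon)$ | no | fixed tie-breaking, or finite state space |
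| **Theorem 5.3(c)** | $H^2\sqrt\kappa(\sqrt{s/N}+(s\epsilon)^{1/3})$ | no | none |

*Table 1. Upper bounds when $2s$-sparse directions are covered. Logarithms are omitted, including that of the number of states in the corruption term of Theorem 5.3(b).*

**Offline RL.** We build on pessimism at the initial state, due to Xie et al. (2021) and Zanette et al. (2021). Our critic uses the Bellman-residual loss of Antos et al. (2008) in its dual form (Dai et al., 2018). Xie et al. prove an $N^{-1/2}$ rate against comparators in a given policy class, and Theorem 5.3(a) adapts their argument to corrupted data. Parts (b) and (c) assume no such class. They construct one using multiplicative weights against a best response, an idea from apprenticeship learning (Syed and Schapire, 2007). Xi and Xie (2026) determine the horizon dependence for general function classes under all-policy coverage with independent transitions.

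**Corruption-robust offline RL.** Zhang et al. (2022) and Ye et al. (2023) give guarantees that, for linear MDPs, need $N$ to be polynomial in $d$. Our adversary sees the whole clean sample, so the corrupted records can carry information about the others. Theorem 5.3(b) pays for this with the logarithm of the domain size. The same quantity appears in the general reduction of Blanc and Valiant (2025), which has a polynomial overhead in sample size.

**Sparse linear MDPs.** Hao et al. (2021) treat offline data under eigenvalue conditions, and Golowich et al. (2024) give an efficient online algorithm. We use Maurey's sampling argument (Pisier, 1981) twice: to pass from sparse to dense directions, as in Oliveira (2016), and to sparsify multiplicative updates, as in Grigoriadis and Khachiyan (1995). Sparse regression is known to be hard when the output must be sparse (Zhang et al., 2014; Foster et al., 2015), and label cover has been used for such results (Çivril, 2017). Our reduction must also preserve concentrability, and it applies to arbitrary output policies.

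## 2 PRELIMINARIES

**Notations.** Let $[K]=\{1,\dots,K\}$ and $\|z\|_\Sigma^2=z^\top\Sigma z$. The standard basis vectors are $e_j$. The symbols $C$, $c$, $O(\cdot)$ and $\lesssim$ refer to absolute constants. For a failure probability $\delta\in(0,1/2)$, put

$$\ell=\log(4dHN/\delta),\qquad \ell_{\mathcal A}=\log(4|\mathcal A|/\delta).$$

Suprema are assumed measurable, which is automatic for countable state spaces.

**General MDPs.** The MDP has state space $\mathcal X$, a finite ordered action set $\mathcal A$, horizon $H$, initial state $x_1$, and transitions $P_h$. Rewards $R_h\in[0,1]$ have means $r_h$. A *decision rule* maps states to distributions on $\mathcal A$, and a Markov policy is a sequence of $H$ decision rules. The *greedy* rule for a function $Q$ plays the first maximiser of $Q(x,\cdot)$. We write $V^\pi$ for the value at $x_1$ and $Q_h^\star$ for the optimal action values. For an optimal policy $\pi_\star$, let $\mathrm{SubOpt}(\pi)=V^{\pi_\star}-V^\pi$.

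**Assumption 2.1 (Sparse linear MDP).** There is a known map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$ such that

$$r_h(x,a)=\langle\phi(x,a),\theta_h\rangle,\qquad P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle .$$

All $\theta_h$ and $\mu_h$ vanish outside an unknown set $S$ of at most $s$ coordinates. For some $L\ge1$, we have $\|\theta_h\|_1\le L$ and $\|\int f\,d\mu_h\|_1\le L\|f\|_\infty$ for all bounded $f$.

Tran et al. take $L=1$. They write the last condition as $\|\mu_h(\mathcal X)\|_1\le1$ and use it in the form above.

**Offline data set.** A behaviour policy, possibly history-dependent, generates $N$ independent trajectories. An adversary inspects them and replaces at most $\epsilon N$ by arbitrary trajectories. We may assume that all recorded rewards lie in $[0,1]$, by clipping. The learner knows $s$, $L$ and $\epsilon$.

Let $\Sigma_h$ and $\Sigma_{\star,h}$ be the second-moment matrices of $\phi(x_h,a_h)$ under the behaviour policy and under $\pi_\star$. Let $\lambda_h^\star=\mathbb E_{\pi_\star}\phi(x_h,a_h)$.

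**Assumption 2.2 (Single-policy concentrability of order $m$).** For some $\kappa\ge1$, all $h$, and all $z$ with $\|z\|_0\le m$,

$$z^\top\Sigma_{\star,h}z\le\kappa\,z^\top\Sigma_hz .$$

The assumption of Tran et al. is $m=2s$, and the usual relative condition number corresponds to $m=\infty$. Our algorithms need neither $\kappa$ nor $m$ as input.

## 3 SPARSE ROBUST BELLMAN REGRESSION

In place of a robust regression oracle, we test candidate value functions with a bounded loss. A corrupted trajectory then has bounded influence, and all stages can use the same trajectories.

### 3.1 A Bounded Loss without Uniform Coverage

Put $B=2L^2H$ and $\phi(x,\pi_h)=\sum_a\pi_h(a\mid x)\phi(x,a)$. The *convex critic* uses the sets

$$\mathcal W=\{w:\|w\|_1\le LH\},\qquad\mathcal U=\{u:\|u\|_1\le2B\}.$$

The *sparse critic* also imposes $\|w\|_0\le s$ on $\mathcal W$ and $\|u\|_0\le2s$ on $\mathcal U$.

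For $w'\in\mathcal W$, define

$$\mathcal P_h^\pi w'=\theta_h+\int\langle\phi(x,\pi_{h+1}),w'\rangle\,\mu_h(dx).$$

This vector is supported on $S$ and has $\ell_1$ norm at most $B$. At stage $H$ we always take $w'=0$.

For trajectory $i$, write $\phi_i=\phi(x_h^i,a_h^i)$ and $y_i=R_h^i+\langle\phi(x_{h+1}^i,\pi_{h+1}),w'\rangle$, so that $|y_i|\le B$. The loss, computed on the observed data, is

$$\mathcal L_h^\pi(w,w')=\max_{u\in\mathcal U}\frac1N\sum_{i=1}^N\Big[2\langle\phi_i,u\rangle\big(\langle\phi_i,w\rangle-y_i\big)-\langle\phi_i,u\rangle^2\Big].\tag{2}$$

It is a maximum of affine functions of $(w,w')$, hence jointly convex.

The policies we evaluate depend on the data, so we need a uniform guarantee. Let $\Pi_1,\dots,\Pi_H$ be classes of decision rules that are independent of the clean sample. Suppose each has at most $G$ distinct restrictions to any list of $2N$ states. A policy $\pi$ is *$\tau$-admissible* if, for each $h$, some $\pi'\in\Pi_h$ satisfies $\sup_x\|\pi_h(\cdot\mid x)-\pi'(\cdot\mid x)\|_1\le\tau$.

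**Proposition 3.1.** *Suppose Assumption 2.1 holds and $\ell\le N$. Let $\rho=\sqrt{\ell/N}$; for the sparse critic, $\rho=s\ell/N$ is also allowed. Suppose that*

$$\alpha^2\ge C_0B^2\Big(\rho+\frac{\log G}{N}+\tau^2+\epsilon\Big)\tag{3}$$

*for a large absolute constant $C_0$. With probability at least $1-\delta/2$, the following hold for all $h$, all $\tau$-admissible $\pi$ and all $w,w'\in\mathcal W$:*

*(i) $\mathcal L_h^\pi(\mathcal P_h^\pi w',w')\le\alpha^2$;*

*(ii) if $\mathcal L_h^\pi(w,w')\le2\alpha^2$, then $\|w-\mathcal P_h^\pi w'\|_{\Sigma_h}\lesssim\alpha$.*

The policy class enters (3) through $\log G/N$, rather than its square root, even for the convex critic. We can therefore afford $\log G\approx\sqrt N$.

### 3.2 Using the Loss in Offline Reinforcement Learning

The next lemma transfers the regression error to the optimal policy.

**Lemma 3.2.** *Under Assumption 2.2, every $m$-sparse $z$ satisfies $|\langle\lambda_h^\star,z\rangle|\le\sqrt\kappa\|z\|_{\Sigma_h}$. Every $z\in\mathbb R^d$ satisfies*

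$$|\langle\lambda_h^\star,z\rangle|\le\sqrt\kappa\Big(\|z\|_{\Sigma_h}+\frac{\|z\|_1}{\sqrt m}\Big).$$

Applying Cauchy–Schwarz separately at each state would cost a factor $\sqrt s$ for sparse $z$, and $\sqrt d$ for dense $z$. Lemma 3.2 avoids both factors by averaging over states first.

## 4 LIMITS OF SPARSE OFFLINE RL

Throughout this section, $H\ge4$, $s\ge4$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is an absolute constant. In every hard instance the state space is finite and $\pi_\star$ is greedy for $Q^\star$.

### 4.1 Statistical Limits

**Theorem 4.1.** *Fix $d\ge s$ and any learner. For each statement below, there is an instance satisfying Assumptions 2.1 and 2.2, with $L=1$ and $m=\infty$, on which the statement holds with probability at least $1/10$.*

*(a) If $N\ge\kappa H^2s^2$, then $\mathrm{SubOpt}(\hat\pi)\ge cH^2\sqrt{\kappa s/N}$, even without corruption.*

*(b) For every $N$ and $\epsilon\in(0,1]$, an adversary forces $\mathrm{SubOpt}(\hat\pi)\ge c\min\{H,H^2\sqrt{\kappa\epsilon}\}$.*

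The behaviour policy is Markov in (a). In (b), it picks one of two Markov policies at the start of each episode.

### 4.2 Computational Limits

An *efficient learner* receives the table of features and the parameters $H,s,L,\kappa$, and may draw clean trajectories. It runs in randomised time polynomial in $d,|\mathcal X|,|\mathcal A|,H,\kappa$. Its output may be any policy that can be executed in polynomial time.

**Theorem 4.2.** *Let $H$ and $\kappa$ be integer-valued functions of $s$, possibly constant, that are polynomially bounded and computable in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner achieves*

$$\mathrm{SubOpt}(\hat\pi)\le\begin{cases}c\min\{H,\;H^{3/2}\sqrt{\kappa/s}\}&\text{for }L=1,\\ c\min\{H,\;H^{2}\sqrt{\kappa/s}\}&\text{for }L=2,\end{cases}$$

*with probability $2/3$ on all instances satisfying Assumptions 2.1 and 2.2 with $m=2s$. This holds even if the behaviour policy is Markov and known.*

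**Remark 4.3.** For $\kappa=s$, an efficient learner loses a constant fraction of the horizon, whatever polynomial number of trajectories it draws. On the same instances, the bounds in (1) tend to zero with polynomially many trajectories.

## 5 SPARSE ACTOR-CRITIC METHODS

Given a policy $\pi$, the critic considers the following problem, with $w_{H+1}=0$:

$$\min_{w_1,\dots,w_H\in\mathcal W}\ \langle\phi(x_1,\pi_1),w_1\rangle\quad\text{s.t.}\quad\mathcal L_h^\pi(w_h,w_{h+1})\le\alpha^2\ \text{ for all }h.\tag{4}$$

An approximate solution suffices. The routine $\mathtt{Critic}(\pi)$ returns a point of $\mathcal W^H$. If (4) is feasible, this point must have all losses at most $2\alpha^2$ and objective at most the optimum plus $\alpha$. We denote its objective by $\underline V(\pi)$.

The actor adds one randomly chosen coordinate of the critic's weight in each iteration. After $T$ iterations it can have reached at most $(2d+1)^T$ decision rules per stage.

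> **Algorithm 1: Robust Actor-Critic with One-Coordinate Updates**
>
> Set $T=\lceil\sqrt{N\ell_{\mathcal A}/\ell}\,\rceil$, $\eta=\sqrt{\ell_{\mathcal A}/T}/(LH)$ and $\upsilon_{1,h}=0$. Define $\alpha$ by equality in (3), with $\rho=\sqrt{\ell/N}$, $G=(2d+1)^T$ and $\tau=0$.
>
> For $t=1,\dots,T$:
>
> 1. Let $\pi_{t,h}(a\mid x)\propto\exp\langle\phi(x,a),\upsilon_{t,h}\rangle$.
> 2. Compute $(w_{t,h})_h=\mathtt{Critic}(\pi_t)$.
> 3. For each $h$, draw $g_{t,h}$. It equals $LH\,\mathrm{sign}(w_{t,h,j})e_j$ with probability $|w_{t,h,j}|/(LH)$, for $j\in[d]$, and equals $0$ otherwise.
> 4. Set $\upsilon_{t+1,h}=\upsilon_{t,h}+\eta g_{t,h}$.
>
> Output the policy $\hat\pi$ that draws $t\in[T]$ uniformly and follows $\pi_t$ for the episode.

### 5.1 Robust AC with a Sparse Critic

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold with $m=2s$. With probability at least $1-\delta$, Algorithm 1 with the sparse critic satisfies*

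$$\mathrm{SubOpt}(\hat\pi)\lesssim L^2H^2\sqrt\kappa\left[\Big(\frac{\ell\,\ell_{\mathcal A}}N\Big)^{1/4}+\sqrt\epsilon\right].$$

For constant $L$, Theorem 4.1(b) shows that the corruption term is optimal up to a constant. Theorem 4.1(a) with $s\approx\sqrt{N/(\kappa H^2)}$ shows that a bound free of $s$ cannot have a better exponent of $N$.

### 5.2 Robust AC with a Convex Critic

**Theorem 5.2.** *Suppose Assumptions 2.1 and 2.2 hold with any $m\in\mathbb N\cup\{\infty\}$. Algorithm 1 with the convex critic runs in time polynomial in $N,d,H,|\mathcal A|,L$ and $\log(1/\delta)$. With probability at least $1-\delta$,*

$$\mathrm{SubOpt}(\hat\pi)\lesssim L^2H^2\sqrt\kappa\left[\Big(\frac{\ell\,\ell_{\mathcal A}}N\Big)^{1/4}+\sqrt\epsilon+\frac1{\sqrt m}\right].$$

Take $L=2$, $m=2s$ and polynomially many trajectories, with $N\ge s^2\ell\ell_{\mathcal A}$. If $\mathrm{NP}\ne\mathrm{RP}$, then Theorems 4.1(b), 4.2 and 5.2 determine the best worst-case gap attainable in polynomial time:

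$$\Theta\Big(\min\big\{H,\ H^2\sqrt{\kappa(1/s+\epsilon)}\big\}\Big).$$

### 5.3 Fast Rates by Pessimistic Selection

The exponent $1/4$ balances the actor's regret against the size of its policy class. To improve it, we maximise $\underline V$ over a smaller class. A greedy $\pi_\star$ belongs to such a class. In general, however, $\pi_\star$ may break ties in an arbitrary way, and other optimal policies need not be covered. We then build a class from half of the data.

**Theorem 5.3.** *Suppose Assumptions 2.1 and 2.2 hold with $m=2s$. In each case below there is a learner that, with probability at least $1-\delta$, satisfies $\mathrm{SubOpt}(\hat\pi)\lesssim L^2H^2\sqrt\kappa\,\mathcal E$.*

*(a) If $\pi_\star$ is greedy for $Q^\star$, for instance because optimal actions are unique, then*

$$\mathcal E=\sqrt{s(\ell+\ell_{\mathcal A})/N}+\sqrt\epsilon.$$

*(b) If $\mathcal X$ is finite, then for any $\pi_\star$,*

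$$\mathcal E=\sqrt{s\ell/N}+\sqrt{\epsilon\log(2N|\mathcal X||\mathcal A|)}.$$

*(c) For any $\mathcal X$ and any $\pi_\star$,*

$$\mathcal E=\sqrt{s\ell/N}+(s\ell\epsilon)^{1/3}.$$

*Proof sketch of (b) and (c).* The state distribution of $\pi_\star$ at stage $h$ is a signed reweighting of the data by a linear function of $s$ features. A guess of $O(s\ell)$ bits describes this reweighting and the relevant coordinates of $\lambda_h^\star$. For each guess, one pass of multiplicative weights produces a decision rule. The correct guess gives a rule that the critic values almost as highly as $\pi_\star$. The other half of the data selects among the guesses. In (b), a union bound covers every possible corruption. In (c), we average over blocks of data, most of which are clean.

## 6 CONCLUSION

Under sparse single-policy concentrability, corruption costs $H^2\sqrt{\kappa\epsilon}$, with no dependence on $s$. With polynomially many trajectories, the remaining error can be made small by exhaustive search, but it stays of order $\sqrt{\kappa/s}$ in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. A convex actor-critic method attains this limit, and its extra error shrinks as more directions are covered.

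Three questions remain open.

- For an arbitrary $\pi_\star$ on a very large state space, our bounds do not match when $1/N\le\epsilon\ll N^{-1/2}$.
- At exactly $L=1$, the computational upper and lower bounds differ by $\sqrt H$.
- Theorem 4.1(b) uses a mixture behaviour policy, so Markov behaviour policies might allow a better horizon factor.

# Appendix

Notation introduced in an appendix is local to it.

## A Proof of Section 3

### A.1 Proof of Proposition 3.1

For $n\le N$ independent clean stage-$h$ features, put $\|u\|_n^2=n^{-1}\sum_i\langle\phi_i,u\rangle^2$.

**Lemma A.1.** *Let $\rho_n=\sqrt{\ell/n}$; for the sparse critic, $\rho_n=s\ell/n$ is also allowed. With probability at least $1-e^{-2\ell}$, all $u\in\mathcal U$ satisfy*

$$\big|\|u\|_n^2-\|u\|_{\Sigma_h}^2\big|\le\tfrac12\|u\|_{\Sigma_h}^2+CB^2\rho_n .$$

*Proof.* By Hoeffding's inequality, all entries of the empirical second-moment matrix are within $C\sqrt{\ell/n}$ of their means. Since $\|u\|_1\le2B$, this proves the first case.

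For the second case, $\langle\phi_i,u\rangle^2$ lies in $[0,4B^2]$ and has variance at most $4B^2\|u\|^2_{\Sigma_h}$. For fixed $u$, Bernstein's inequality bounds the deviation by $\frac12\|u\|_{\Sigma_h}^2+CB^2t/n$ with probability $1-2e^{-t}$. The sparse set $\mathcal U$ has a $(B/N)$-net in $\ell_1$ of size at most $(5dN)^{2s}$. Take $t=Cs\ell$ and a union bound. Moving to the net changes each squared norm by at most $4B^2/N$. ∎

Fix $h$. Steps 1 and 2 concern the clean sample.

**Step 1: the noise on a small ball.** Condition on the pairs $(x_h^i,a_h^i)$. The variables $\xi_i=y_i-\langle\phi_i,\mathcal P_h^\pi w'\rangle$ are independent, centred and affine in $w'$. Put

$$r^2=B^2(\rho+\log G/N),\qquad q=Nr^2/B^2\ge\ell,$$

$$Z=\sup\Big\{\frac1N\sum_i\langle\phi_i,u\rangle\xi_i:\ \pi_{h+1}\in\Pi_{h+1},\ w'\in\mathcal W,\ u\in\mathcal U,\ \|u\|_N\le r\Big\}.$$

Since $\xi_i$ is affine in $w'$, we may restrict $w'$ to the $2d$ vertices $\pm LHe_j$. We claim that $Z\lesssim r^2$ with probability at least $1-e^{-2\ell}$.

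Draw a conditionally independent copy of each $(R_h^i,x_{h+1}^i)$, giving targets $\bar y_i$. Draw independent uniform signs $\sigma_i$. Let $Z'$ be defined as $Z$ with $\xi_i$ replaced by $\sigma_i(y_i-\bar y_i)$. Jensen's inequality and symmetry give

$$\mathbb E(Z-a)_+\le\mathbb E(Z'-a)_+\qquad\text{for all }a.$$

Given both samples, the vector $b=(y_i-\bar y_i)_i\in[-2B,2B]^N$ takes at most $2dG$ values. For such a $b$ and a set $\mathcal V\subseteq\{u\in\mathcal U:\|u\|_N\le r\}$, consider

$$F(\sigma)=\sup_{u\in\mathcal V}\frac1N\sum_i\sigma_ib_i\langle\phi_i,u\rangle .$$

This function is convex and $(2Br/\sqrt N)$-Lipschitz. A convex $K$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8K^2)}$ (Boucheron et al., 2013, Theorem 6.10). Hence

$$\mathbb P(F>\mathbb EF+vr^2)\le e^{-qv^2/32}\qquad(v>0).\tag{5}$$

We choose the sets $\mathcal V$ according to $\rho$.

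- If $\rho=\sqrt{\ell/N}$, take the whole set. Then $\mathbb EF\le2B\,\mathbb E\|N^{-1}\sum_i\sigma_ib_i\phi_i\|_\infty\lesssim B^2\sqrt{\ell/N}\le r^2$.
- If $\rho=s\ell/N$, split the set by support into at most $d^{2s}$ pieces. On each piece, $(\langle\phi_i,u\rangle)_i$ lies in a subspace of dimension at most $2s$. Projecting $(\sigma_ib_i)_i$ onto this subspace gives $\mathbb EF\le2Br\sqrt{2s/N}\lesssim r^2$.

In both cases $Z'$ is a maximum of $e^{O(q)}$ such functions. A union bound in (5), integrated over $v$, gives $\mathbb E(Z'-Cr^2)_+\le r^2e^{-2\ell}$ for large $C$. Markov's inequality proves the claim.

**Step 2: all directions and all admissible policies.** The set $\mathcal U$ is symmetric and closed under shrinking. Also, changing $\pi_{h+1}$ by $\tau$ changes each $\xi_i$ by at most $2B\tau$. So all $u\in\mathcal U$, $w'\in\mathcal W$ and $\tau$-admissible $\pi$ satisfy

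$$\Big|\frac2N\sum_i\langle\phi_i,u\rangle\xi_i\Big|\le Cr(r+\|u\|_N)+4B\tau\|u\|_N\le\tfrac12\|u\|_N^2+\beta,\tag{6}$$

where $\beta=O(r^2+B^2\tau^2)$.

**Step 3: the loss.** Let $z=w-\mathcal P_h^\pi w'$. On clean data, the objective in (2) equals

$$\frac2N\sum_i\langle\phi_i,u\rangle\langle\phi_i,z\rangle-\|u\|_N^2-\frac2N\sum_i\langle\phi_i,u\rangle\xi_i .$$

If $z=0$, this is at most $\beta$ by (6). If $w\in\mathcal W$, then $z\in\mathcal U$, and the choice $u=z$ gives at least $\frac12\|z\|_N^2-\beta$.

In both cases, every summand of (2) lies in $[-12B^2,4B^2]$, whether it is clean or corrupted. Corruption therefore changes the loss by at most $16B^2\epsilon$. For large $C_0$ we have $\beta+16B^2\epsilon\le\alpha^2$, which proves (i). In (ii) we obtain $\|z\|_N^2\le6\alpha^2$, and Lemma A.1 gives $\|z\|_{\Sigma_h}\lesssim\alpha$. The total failure probability is at most $2He^{-2\ell}\le\delta/2$. ∎

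### A.2 Proof of Lemma 3.2

Jensen's inequality gives $\langle\lambda_h^\star,z\rangle^2\le z^\top\Sigma_{\star,h}z$. This proves the first claim, and also the second when $m=\infty$.

For finite $m$ and $z\ne0$, let $Y=\|z\|_1\mathrm{sign}(z_j)e_j$ with probability $|z_j|/\|z\|_1$. The average $\tilde z$ of $m$ independent copies of $Y$ is $m$-sparse and has mean $z$. The diagonal entries of $\Sigma_h$ are at most 1, so

$$\langle\lambda_h^\star,z\rangle^2\le\mathbb E\langle\lambda_h^\star,\tilde z\rangle^2\le\kappa\,\mathbb E\|\tilde z\|_{\Sigma_h}^2\le\kappa\big(\|z\|_{\Sigma_h}^2+\|z\|_1^2/m\big).\qquad∎$$

## B Proof of Section 4

### B.1 A Family of Hard MDPs

There is an initial state $x_1$, a finite set $\mathcal X_0$ of further *live* states, and an absorbing state $\bot$. The reward is $\mathbb I\{x\ne\bot\}$. Each pair $(x,a)$ has a known vector $\psi(x,a)$, and each stage has an unknown probability vector $\omega_h$.

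The process moves to $\bot$ with probability $q_h(x,a)=\langle\psi(x,a),\omega_h\rangle$, called the *hazard*. Otherwise it moves to a uniform element of $\mathcal X_0$. We set $\psi(\bot,\cdot)=\mathbf 1$ and $\psi(x_1,\cdot)=0$. This is a linear MDP with $\theta_h=e_2$ and

$$\phi=\Big(1,\ \mathbb I\{x\neq\bot\},\ \frac{2\psi-\mathbf 1}L\Big),\qquad\mu_h(\bot)=\frac{(1,0,L\omega_h)}2,\qquad\mu_h(x)=\frac{(1,0,-L\omega_h)}{2|\mathcal X_0|}\quad(x\in\mathcal X_0).$$

If $\bar f$ is the mean of $f$ on $\mathcal X_0$, then

$$\Big\|\int f\,d\mu_h\Big\|_1=\tfrac12|f(\bot)+\bar f|+\tfrac L2|f(\bot)-\bar f|\le L\|f\|_\infty .$$

So Assumption 2.1 holds whenever $\|2\psi-\mathbf 1\|_\infty\le L$, all hazards lie in $[0,1]$, and the $\omega_h$ are supported on a common set of at most $s-2$ coordinates. Zero features can be appended to increase $d$.

Fix $\gamma\le1/(8H)$. The first two actions are the *neutral* actions $\mathsf n_1,\mathsf n_2$, with $\psi=\gamma\mathbf 1$ and $\psi=2\gamma\mathbf 1$ on $\mathcal X_0$. They are followed by two *tests*, and then by one or two *probes*, all specified below.

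Let $q_h^\star(x)=\min_aq_h(x,a)\le\gamma$ for live $x$. Let $I=\{2,\dots,\lfloor H/2\rfloor\}$, so that $|I|\ge H/5$. The *live run* of a policy is its trajectory when moves to $\bot$ are suppressed. Its law does not depend on $\omega$.

**Lemma B.1.** *On the live run of $\pi$, put $\Delta_h=\min\{q_h(x_h,a_h)-q_h^\star(x_h),\gamma\}$. Then*

$$\mathrm{SubOpt}(\pi)\ge\frac{H^2}{40}\cdot\frac1{|I|}\sum_{h\in I}\mathbb E\Delta_h .$$

*Proof.* Given the live run, the probability of being live at stage $j$ is

$$\prod_{h<j}(1-q_h)\le\exp\Big(-\sum_{h<j}\Delta_h\Big)\prod_{h<j}(1-q_h^\star).$$

Minimising the hazard is therefore optimal. The last product is at least $1/2$, and $1-e^{-t}\ge t/2$ on $[0,1]$. So each stage $j>\lfloor H/2\rfloor$ contributes at least $\frac14\sum_{h\in I}\mathbb E\Delta_h$ to the gap. There are at least $H/2$ such stages, and the other stages contribute nonnegative amounts. ∎

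**Checking concentrability.** In each instance below, the greedy optimal policy plays a test on $\mathcal X_0$ at stages $h<H$, and plays $\mathsf n_1$ at stage $H$. Stage 1 is covered trivially. The state $\bot$ has a single feature vector, and $\pi_\star$ occupies it with no greater probability than the behaviour policy does.

On $\mathcal X_0$, any linear function has the form

$$F(a)=\langle\phi(x,a),z\rangle=F_0+\langle\psi(x,a),y\rangle,\qquad\|y\|_0\le\|z\|_0,\qquad F_0=2F(\mathsf n_1)-F(\mathsf n_2).$$

At each stage $h\ge2$, our behaviour policies will be live and play each neutral action with probability $\Omega(1)$. They will be live and play a given probe $\mathsf p$ with probability $\Omega(p)$. These events are independent of the state in $\mathcal X_0$. Suppose that the optimal test satisfies

$$\mathbb E_xF(\text{test})^2\lesssim F(\mathsf n_1)^2+F(\mathsf n_2)^2+K\gamma^2\,\mathbb E_xF(\mathsf p)^2\tag{7}$$

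for all $m$-sparse $z$. Then Assumption 2.2 holds with constant $C_\ast(1+K\gamma^2/p)$, where $C_\ast\ge1$ is absolute. Take $\kappa_0=2C_\ast$. The constant is then at most $\kappa$ whenever

$$K\gamma^2\le\kappa p/(2C_\ast).\tag{8}$$

### B.2 Proof of Theorem 4.1

**Part (a).** Let $k=\lfloor(s-2)/2\rfloor$ and $\mathcal X_0=\{\pm1\}^k$. Set

$$\gamma=\frac1{8H},\qquad p=\frac{2C_\ast\gamma^2}\kappa\le\gamma^2,\qquad\vartheta=\frac k{\sqrt{160Np}} .$$

The condition $N\ge\kappa H^2s^2$ gives $\vartheta\le1/2$. Draw independent uniform vectors $v_h\in\{\pm1\}^k$, and put $\omega_h=(\mathbf 1+\vartheta v_h,\mathbf 1-\vartheta v_h)/(2k)$. With $\tilde x=(x,-x)$, define

$$\psi(x,\mathsf t_\pm)=\gamma(\mathbf 1\mp\tilde x)/2,\qquad\psi(x,\mathsf p)=(\mathbf 1+\tilde x)/2 .$$

The hazards are $\gamma(1\mp X)/2$ and $(1+X)/2$, where $X=\vartheta\langle x,v_h\rangle/k\in[-\frac12,\frac12]$.

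The behaviour policy plays $\mathsf p$ with probability $p$ and a uniform neutral action otherwise. It stays live with probability at least $1-H(2\gamma+p)\ge1/2$. We have

$$F(\mathsf t_-)=(1-\gamma)F_0+\gamma F(\mathsf p),\qquad F(\mathsf t_+)=F_0+F(\mathsf n_1)-F(\mathsf t_-).$$

So (7) and (8) hold with $K=1$ and $m=\infty$.

On the live run of $\hat\pi$, let $b_h=\mathbb E[x_h(\mathbb I\{a_h=\mathsf t_+\}-\mathbb I\{a_h=\mathsf t_-\})]$. This vector depends only on $\hat\pi$, and $\|b_h\|_2\le1$ by Bessel's inequality. The tests have $\Delta_h=\gamma(|X|\mp X)/2$, and all other actions have $\Delta_h\ge\gamma/2$. Hence

$$\mathbb E\Delta_h\ge\frac{\gamma\vartheta}{2k}W_h,\qquad W_h=\mathbb E_x|\langle x,v_h\rangle|-\langle b_h,v_h\rangle\in[0,2\sqrt k].$$

Comparing second and fourth moments gives $\mathbb E_x|\langle x,v_h\rangle|\ge\sqrt{k/3}$.

Only the outcomes of probes depend on $v=(v_h)_h$. Relative to the model with $\vartheta=0$, each probe contributes expected Kullback–Leibler divergence at most $\mathbb EX^2=\vartheta^2/k$. So the mutual information $\mathcal I$ between $v$ and $\hat\pi$ is at most $NHp\vartheta^2/k=Hk/160$.

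If $f(b,v)$ is centred and $\sigma^2$-sub-Gaussian for each fixed $b$, then $\mathbb Ef(b,v)\le\sqrt{2\sigma^2\mathcal I}$ for any $b$ sharing information at most $\mathcal I$ with $v$ (Xu and Raginsky, 2017). With $\sigma^2=|I|$, this gives

$$\mathbb E\sum_{h\in I}\langle b_h,v_h\rangle\le\sqrt{2|I|Hk/160}\le|I|\sqrt k/4 .$$

The average of $W_h$ over $I$ therefore has mean at least $0.3\sqrt k$. As it is at most $2\sqrt k$, it is at least $0.1\sqrt k$ with probability at least $1/10$. The same holds for some fixed $v$. On this event, Lemma B.1 gives

$$\mathrm{SubOpt}(\hat\pi)\gtrsim H^2\gamma\vartheta/\sqrt k\gtrsim H^2\sqrt{\kappa s/N}.$$

**Part (b).** Let $|\mathcal X_0|=1$ and $\omega_h=e_\iota\in\mathbb R^2$, where $\iota\in\{1,2\}$ is unknown. For $j=1,2$, put $\psi(\mathsf p_j)=\mathbf 1-e_j$ and $\psi(\mathsf t_j)=\gamma\psi(\mathsf p_j)$. Set

$$p=\epsilon/4,\qquad\gamma=\min\{1/(8H),\sqrt{\kappa p/(2C_\ast)}\}.$$

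With probability $p$, the behaviour policy plays $\mathsf p_\iota$, whose hazard is zero, for the whole episode. Otherwise it plays uniform neutral actions throughout. The optimal test satisfies $F(\mathsf t_\iota)=(1-\gamma)F_0+\gamma F(\mathsf p_\iota)$. So (7) and (8) hold with $K=1$ and $m=\infty$.

By Markov's inequality, with probability at least $3/4$ there are at most $\epsilon N$ probe episodes. The adversary then replaces them by fresh neutral episodes. Thus, with probability at least $3/4$, the observed data coincide with an all-neutral sample, whose law does not depend on $\iota$.

Every action has $\Delta_h=\gamma$ for at least one value of $\iota$. By Lemma B.1, every policy has gap at least $H^2\gamma/80$ for one value of $\iota$. For some fixed $\iota$, this happens with probability at least $1/2$ on the all-neutral sample. It therefore happens with probability at least $1/4$ on the observed data. ∎

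### B.3 Proof of Theorem 4.2

**Label cover.** An instance consists of a bipartite graph, a label set for each side, and a map $f_e$ from left labels to right labels for each edge $e$. A labelling satisfies $e=(u,v)$ if $f_e$ sends the label of $u$ to the label of $v$.

We use the following result (Arora et al., 1998; Raz, 1998; Feige, 1998). For each fixed $\varsigma>0$, a polynomial-time reduction maps Boolean formulas to instances on biregular graphs, with constant degrees and constant-size label sets. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than a $\varsigma$ fraction of them. We fix $\varsigma=2^{-12}$.

We may assume that the graph is regular. To arrange this, replace each vertex by as many copies as its degree, and each edge by all edges between the copies of its ends. The best fraction of satisfied edges does not change, as one sees by choosing a random copy of each vertex. Taking disjoint copies of an instance also preserves this fraction. Let $r$ be a constant bounding the degree.

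Consider an instance with $n$ vertices, and a vector $y$ indexed by vertex–label pairs. Put $m_u=\sum_iy_{u,i}$ and $t(y)=\sum_um_u$. Let $Ay$ be the vector with entries

$$m_u-\frac{t(y)}n\quad\text{for each vertex }u,\qquad\qquad\sum_{i:f_e(i)=j}y_{u,i}-y_{v,j}\quad\text{for each edge }e=(u,v)\text{ and right label }j.$$

Each column of $A$ has $\ell_1$ norm at most $r+2$. If a labelling satisfies all edges, then the uniform distribution $\omega$ on its $n$ pairs satisfies $A\omega=0$.

**Lemma B.2.** *If the formula is unsatisfiable and $\|y\|_0\le4n$, then $t(y)^2\le1024\,n\|Ay\|_2^2$.*

*Proof.* Write $t=t(y)$. We may assume that $t\ne0$ and $\|Ay\|_2^2\le t^2/(32n)$. Let $\Lambda_u=\{i:y_{u,i}\ne0\}$.

Call $u$ *good* if $|\Lambda_u|\le32$ and $|m_u-t/n|\le|t|/(2n)$. Each condition fails for at most $n/8$ vertices. By regularity, at least half of the edges have two good ends.

Label each good vertex uniformly from its nonempty list $\Lambda_u$. An edge with good ends and $f_e(\Lambda_u)\cap\Lambda_v\neq\emptyset$ is then satisfied with probability at least $2^{-10}$. Such edges form at most a $2^{10}\varsigma=1/4$ fraction of all edges.

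So at least a quarter of the edges, hence at least $n/8$ edges, have good ends and $f_e(\Lambda_u)\cap\Lambda_v=\emptyset$. For such an edge and $j\in\Lambda_v$, the entry $(e,j)$ of $Ay$ equals $-y_{v,j}$. The edge thus contributes at least

$$\sum_jy_{v,j}^2\ge m_v^2/32\ge t^2/(128n^2)$$

to $\|Ay\|_2^2$. Summing over these edges proves the lemma. ∎

**The MDP.** Take two formulas, of which exactly one is satisfiable, and let $\iota$ be its index. Form their label-cover instances, taking disjoint copies so that both have $n$ vertices. Let $A=\mathrm{diag}(A_1,A_2)$ and $s=n+2$. Let $\omega_h=\omega$ be uniform on a satisfying labelling of instance $\iota$, so that $A\omega=0$.

Let $\mathcal X_0$ be a polynomial-size list of sign vectors, with one coordinate per row of $A$, such that $\mathbb Ex=0$ and $\mathbb Exx^\top$ is the identity. The rows of a Hadamard matrix and their negatives, truncated to the right length, form such a list. Define

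$$\psi(x,\mathsf p)=q_0\mathbf 1+\frac{A^\top x}{2(r+2)},\qquad\psi(x,\mathsf t_j)=\gamma\cdot(\text{indicator of the coordinates of instance }3-j).$$

For $L=1$ take $(q_0,p)=(1/2,1/(8H))$. For $L=2$ take $(q_0,p)=(\gamma,1/2)$. In both cases $\|2\psi-\mathbf 1\|_\infty\le L$. Let $\gamma$ be the largest power of two not exceeding

$$\min\{1/(8H),\sqrt{\kappa p/(2C_\ast s)}\}.$$

Then $H^2\gamma$ has the order displayed in the theorem.

The probe has hazard exactly $q_0$. The test $\mathsf t_\iota$ has hazard $0$, and every other action has hazard at least $\gamma$. The behaviour policy plays $\mathsf p$ with probability $p$ and a uniform neutral action otherwise. It stays live with probability at least $1-H(2\gamma+pq_0)\ge1/2$.

**Concentrability.** Let $y=(y^{(1)},y^{(2)})$ have at most $2s\le4n$ nonzero entries. Then

$$F(\mathsf t_\iota)=F_0+\gamma\,t(y^{(3-\iota)}),\qquad\mathbb E_xF(\mathsf p)^2\ge\frac{\|Ay\|_2^2}{4(r+2)^2}.$$

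Lemma B.2 gives (7) with $K=s$ and $m=2s$. The choice of $\gamma$ gives (8).

**The reduction.** The features can be computed from the two formulas. The behaviour policy meets only the known hazards $\gamma$, $2\gamma$ and $q_0$. We can therefore sample its trajectories without knowing $\iota$ or $\omega$.

Suppose an efficient learner has gap at most $H^2\gamma/400$ with probability $2/3$. When it succeeds, Lemma B.1 shows that its live run plays $\mathsf t_\iota$ at a uniform stage of $I$ with probability at least $9/10$. Simulating this run returns $\iota$ with probability at least $3/5$. A majority vote over independent repetitions makes the error probability exponentially small.

We finish with Selman's (1979) self-reduction. Given a formula, fix its variables one at a time, using the procedure above to choose between the two restrictions. The procedure is stopped at its polynomial time bound and chooses arbitrarily if it has no answer.

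If exactly one restriction is satisfiable, it is chosen with high probability. If both are satisfiable, either choice works. We accept only if the final assignment satisfies the formula. This places SAT in RP. ∎

## C Proof of Section 5

The gap never exceeds $H$. In each proof we may therefore assume that the claimed bound, without its constant, is below a small constant times $H$. In particular $\ell\le N/2$.

For a decision rule $\varpi$, define

$$\lambda_h(\varpi)=\mathbb E_{\pi_\star}\phi(x_h,\varpi),\qquad\Gamma_h(\varpi;w,w^\circ)=\langle\lambda_h^\star,w^\circ\rangle-\langle\lambda_h(\varpi),w\rangle .$$

**Lemma C.1.** *On the event of Proposition 3.1, let $\pi$ be $\tau$-admissible. Put $(w_h)_h=\mathtt{Critic}(\pi)$ and $w_h^\circ=\mathcal P_h^\pi w_{h+1}$. Then*

$$\underline V(\pi)\le V^\pi+\alpha,\qquad\|w_h-w_h^\circ\|_{\Sigma_h}\lesssim\alpha,\qquad V^{\pi_\star}-\underline V(\pi)=\sum_h\Gamma_h(\pi_h;w_h,w_h^\circ).$$

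*Proof.* The true weights $w_h^\pi=\theta_h+\int V_{h+1}^\pi d\mu_h$ lie in $\mathcal W$ and satisfy $w_h^\pi=\mathcal P_h^\pi w_{h+1}^\pi$. By Proposition 3.1(i), they are feasible for (4), which gives the first claim. The second claim is Proposition 3.1(ii). The third follows by telescoping the identity

$$\langle\lambda_h^\star,w_h^\circ\rangle=\mathbb E_{\pi_\star}r_h(x_h,a_h)+\langle\lambda_{h+1}(\pi_{h+1}),w_{h+1}\rangle .\qquad∎$$

### C.1 Proof of Theorems 5.1 and 5.2

**Good event.** Each $\upsilon_{t,h}$ is $\eta$ times a sum of $T$ elements of $\{0\}\cup\{\pm LHe_j:j\in[d]\}$. The corresponding decision rules form a fixed class of size at most $(2d+1)^T$. Proposition 3.1 therefore applies to all iterates, and

$$\alpha\lesssim B\big[(\ell\ell_{\mathcal A}/N)^{1/4}+\sqrt\epsilon\big].$$

**Suboptimality gap decomposition.** By Lemma C.1,

$$\mathrm{SubOpt}(\pi_t)\le\alpha+\sum_h\langle\lambda_h^\star,w_{t,h}^\circ-w_{t,h}\rangle+\sum_h\langle\lambda_h^\star-\lambda_h(\pi_{t,h}),w_{t,h}\rangle .\tag{9}$$

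The vector $w_{t,h}^\circ-w_{t,h}$ has $\ell_1$ norm at most $2B$. It is $2s$-sparse for the sparse critic. By Lemma 3.2, the first sum is $O(H\sqrt\kappa\,\alpha)$ for the sparse critic and $O(H\sqrt\kappa(\alpha+B/\sqrt m))$ for the convex critic.

**Actor convergence.** At each state, the actor runs exponential weights with gains $\langle\phi(x,a),g_{t,h}\rangle\in[-LH,LH]$. Its regret against any action is at most $\log|\mathcal A|/\eta+\eta TL^2H^2/2$. Averaging over $(x_h,a_h)$ under $\pi_\star$ gives

$$\sum_t\langle\lambda_h^\star-\lambda_h(\pi_{t,h}),g_{t,h}\rangle\le\tfrac32LH\sqrt{T\ell_{\mathcal A}} .$$

Given the observed data, the variables $\sum_h\langle\lambda_h^\star-\lambda_h(\pi_{t,h}),w_{t,h}-g_{t,h}\rangle$ are martingale differences bounded by $4LH^2$. By Azuma's inequality, their sum is $O(LH^2\sqrt{T\ell_{\mathcal A}})$ with probability $1-\delta/2$. So the last sum in (9), averaged over $t$, is at most

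$$O\big(LH^2\sqrt{\ell_{\mathcal A}/T}\big)=O\big(LH^2(\ell\ell_{\mathcal A}/N)^{1/4}\big).$$

Averaging (9) over $t$ proves both bounds.

**Running time.** For the convex critic, minimise

$$\langle\phi(x_1,\pi_1),w_1\rangle+\frac{3B}{\alpha^2}\sum_h\big(\mathcal L_h^\pi(w_h,w_{h+1})-\alpha^2\big)_+$$

over $\mathcal W^H$, to accuracy $\min\{\alpha,B\}$. Suppose (4) is feasible. The result then has objective at most the optimum of (4) plus $\alpha$. Its penalty is at most $3B$, so each loss is at most $2\alpha^2$, as required.

This is a convex problem over a product of $\ell_1$ balls. Since $\alpha\ge BN^{-1/4}$, its diameter, Lipschitz constant and inverse accuracy are polynomially bounded. Values and approximate subgradients of (2) are obtained by maximising a concave quadratic over an $\ell_1$ ball. The projected subgradient method therefore takes polynomial time. It evaluates features only at $x_1$ and at the observed states. ∎

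### C.2 Proof of Theorem 5.3

The learner forms classes $\hat\Pi_h$ of candidate rules. It returns a policy $\hat\pi\in\prod_h\hat\Pi_h$ that maximises $\underline V$ for the sparse critic. If all candidate policies are admissible, Lemma C.1 gives, for every candidate $\tilde\pi$,

$$\mathrm{SubOpt}(\hat\pi)\le\alpha+V^{\pi_\star}-\underline V(\tilde\pi)=\alpha+\sum_h\Gamma_h(\tilde\pi_h;w_h,w_h^\circ).\tag{10}$$

Here $w_h$ and $w_h^\circ$ are the vectors associated with $\tilde\pi$.

**Part (a).** Let $\hat\Pi_h=\Pi_h$ consist of the greedy rules of all $s$-sparse linear functions. Fix a support. On $2N$ states, such a rule is determined by the signs of at most $N|\mathcal A|^2$ linear forms in $s$ variables. Any $K$ such forms have at most $(2K+1)^s$ sign patterns. Hence $\log G\lesssim s(\ell+\ell_{\mathcal A})$.

Choose $\alpha$ by equality in (3), with $\rho=s\ell/N$ and $\tau=0$. Since $Q_h^\star$ is $s$-sparse and linear, we may take $\tilde\pi=\pi_\star$ in (10). Then $\Gamma_h=\langle\lambda_h^\star,w_h^\circ-w_h\rangle\lesssim\sqrt\kappa\,\alpha$ by Lemma 3.2, which proves (a).

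**Parameters for (b) and (c).** Define $n$ and $\gamma$ by

$$\text{(b)}\quad n=\lfloor N/4\rfloor,\qquad n\gamma^2=s\ell+\epsilon N\log(2N|\mathcal X||\mathcal A|);$$

$$\text{(c)}\quad n=\big\lfloor\min\{N/4,(s\ell)^{1/3}\epsilon^{-2/3}\}\big\rfloor,\qquad n\gamma^2=s\ell .$$

In the nontrivial range we have $n\ge1$, $N^{-1/2}\le\gamma\le1$, and $s,\kappa,B\le N$. Also $\gamma\lesssim\mathcal E$ and $\epsilon\le\gamma^2$. In (c) we further have $\epsilon n\le\gamma$. It suffices to prove a gap of $O(HB\sqrt\kappa\,\gamma)$.

Form $M=\lfloor N/(4n)\rfloor$ blocks of $2n$ trajectories each. In (b), $M=1$. The remaining trajectories, at least $N/2$ of them, are reserved for the critic.

**The candidates.** Let $\mathcal G$ be the set of $s$-sparse vectors in $(N^{-2}\mathbb Z)^d$ whose entries are bounded by $N$. Then $\log|\mathcal G|\lesssim s\ell$. Rounding an $s$-sparse vector towards zero onto this lattice changes it by at most $1/N$ in $\ell_1$.

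A *guess* is a tuple $(J,u,v,k)$ with $J\subseteq[d]$, $|J|\le s$, $u,v\in\mathcal G$ and $k\in[N]$. There are $e^{O(s\ell)}$ guesses. For a stage $h$, a guess and a block, proceed as follows.

1. Compute the stage-$h$ norm $\|\cdot\|_n$ from the first $n$ trajectories of the block. Let $\mathcal K$ be the set of pairs $(w,w^\circ)\in\mathcal G^2$ with

   $$\|w\|_1\le LH,\qquad\|w^\circ\|_1\le B,\qquad\mathrm{supp}(w^\circ)\subseteq J,\qquad\|w-w^\circ\|_n\le C_2B\gamma .$$

   The constant $C_2$ is fixed below. Let $p_1$ be uniform on $\mathcal K$, which contains $(0,0)$.

2. For $t=1,\dots,n$, let $\varpi_t$ be greedy for $\langle\phi,\mathbb E_{p_t}w\rangle$. Read trajectory $n+t$ of the block. Let $\beta_t$ be $\langle\phi(x_{h-1},a_{h-1}),u\rangle$ clipped to $[-\sqrt k/\gamma,\sqrt k/\gamma]$; for $h=1$, put $\beta_t=1$. Set

   $$c_t(w,w^\circ)=\beta_t\langle\phi(x_h,\varpi_t),w\rangle-\langle v,w^\circ\rangle,\qquad p_{t+1}\propto p_te^{-\eta c_t},\qquad\eta=\frac\gamma{2B\sqrt k}.$$

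3. Return $\bar\varpi=n^{-1}\sum_t\varpi_t$.

The candidate for a guess is the average of $\bar\varpi$ over the $M$ blocks. The class $\hat\Pi_h$ contains one candidate per guess.

**Admissibility in (b).** A *patch* lists at most $\epsilon N$ positions and new values of $(x_{h-1},a_{h-1},x_h,a_h)$ at these positions. The number of patches is at most

$$(1+N|\mathcal X|^2|\mathcal A|^2)^{\epsilon N}=e^{O(n\gamma^2)}.$$

Let $\Pi_h$ contain the outputs for all guesses and all patches of the clean block. Then $\hat\Pi_h\subseteq\Pi_h$, and we take $\tau=0$.

**Admissibility in (c).** Let $\Pi_h$ contain the candidates computed from the clean blocks. The fraction of corrupted blocks is at most $\epsilon N/M\le8\epsilon n\le8\gamma$. So each computed candidate is within $\tau=16\gamma$ of its clean version. In this case only the empty patch will be used.

In both cases, $\Pi_h$ is independent of the critic's clean sample, and $\log G\lesssim n\gamma^2$. That sample has corruption level at most $2\epsilon$. Proposition 3.1 thus applies with $\alpha=C_1B\gamma$, for an absolute constant $C_1$ that does not depend on $C_2$.

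**Lemma C.2.** *Let $C_2$ be a large enough absolute constant. With probability at least $1-\delta/2$, every stage $h$ has a guess with the following property. For all blocks and all patches,*

$$\Gamma_h(\bar\varpi;w,w^\circ)\lesssim B\sqrt\kappa\,\gamma$$

*whenever $w\in\mathcal W$, $\mathrm{supp}(w^\circ)\subseteq S$, $\|w^\circ\|_1\le B$, and $\|w-w^\circ\|_{\Sigma_h}$ obeys the bound of Lemma C.1.*

*Proof.* **Step 1: the correct guess.** Take $J=S$ and $k=\lceil\kappa\rceil$. Let $v$ be the rounding of $\lambda_h^\star$ restricted to $S$. For $h\ge2$, let $u$ be the rounding of the vector

$$\bar u=\big((\Sigma_{h-1})_{S,S}+N^{-1}\mathrm{Id}\big)^{-1}(\lambda_{h-1}^\star)_S,$$

extended by zero outside $S$. Put

$$D=\langle\lambda_{h-1}^\star,\bar u\rangle=\|\bar u\|_{\Sigma_{h-1}}^2+\|\bar u\|_2^2/N .$$

Lemma 3.2 gives $D^2\le\kappa D$, so $D\le\kappa$. It follows that $\|\bar u\|_\infty\le\sqrt{\kappa N}\le N$, that $u\in\mathcal G$, and that $\|u\|_{\Sigma_{h-1}}^2\le4\kappa$.

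Fix a rule $\varpi$ and $w\in\mathcal W$, and let $f=\langle\phi(\cdot,\varpi),w\rangle$. The vector $z=\int f\,d\mu_{h-1}$ is supported on $S$ and has $\|z\|_1\le B$. On a clean trajectory,

$$\mathbb E\big[\langle\phi(x_{h-1},a_{h-1}),\bar u\rangle f(x_h)\big]=\bar u^\top\Sigma_{h-1}z=\langle\lambda_{h-1}^\star-\bar u/N,z\rangle=\langle\lambda_h(\varpi),w\rangle-\langle\bar u,z\rangle/N .$$

The last term has absolute value at most $B\sqrt{\kappa/N}$. Rounding $\bar u$ changes the expectation by at most $B/N$. Clipping changes it by at most $4B\kappa\gamma/\sqrt k$.

Write $\mathbb E_t$ for expectation given the earlier trajectories of the block. For a fixed patch, every unpatched round therefore satisfies

$$\mathbb E_t\beta_t^2\le4\kappa,\qquad\big|\mathbb E_tc_t(w,w^\circ)+\Gamma_h(\varpi_t;w,w^\circ)\big|\lesssim B\sqrt\kappa\,\gamma\quad\text{on }\mathcal K.\tag{11}$$

For $h=1$, take $u=0$; then (11) is immediate.

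**Step 2: the set $\mathcal K$.** Apply Lemma A.1, with $\rho_n=s\ell/n\le\gamma^2$, to every stage and clean block. This fails with probability at most $HNe^{-2\ell}\le\delta/4$. A patch changes $\|z\|_n^2$, for $z\in\mathcal U$, by at most $4B^2\gamma^2$.

For large $C_2$, the set $\mathcal K$ therefore contains the rounding of every pair in the statement. Conversely, every pair in $\mathcal K$ has $\|w-w^\circ\|_{\Sigma_h}\lesssim B\gamma$. Since $\varpi_t$ is greedy for $\mathbb E_{p_t}w$, Lemma 3.2 yields

$$\mathbb E_{p_t}\Gamma_h(\varpi_t;w,w^\circ)\le\mathbb E_{p_t}\langle\lambda_h^\star,w^\circ-w\rangle\lesssim B\sqrt\kappa\,\gamma .\tag{12}$$

**Step 3: regret.** Fix a block and a patch, and condition on the first $n$ trajectories. Fix $\mathbf w=(w,w^\circ)\in\mathcal K$. In every round, $\eta|c_t|\le\eta B(|\beta_t|+1)\le1$. Put

$$X_t=\eta\,\mathbb E_{p_t}c_t-\eta^2\,\mathbb E_{p_t}c_t^2-\eta\,c_t(\mathbf w).$$

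The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives $X_t\le\log(p_{t+1}(\mathbf w)/p_t(\mathbf w))$. Hence $\sum_tX_t\le\log|\mathcal K|\lesssim n\gamma^2$.

Moreover, $|X_t|\le3\eta B(|\beta_t|+1)\le3$, and at most $n\gamma^2$ rounds are patched. Writing $\sum'$ for the sum over unpatched rounds, we get $\sum'X_t\lesssim n\gamma^2$. In these rounds, (11) and (12) give

$$\mathbb E_tX_t^2\lesssim\gamma^2,\qquad\mathbb E_tX_t\ge\eta\,\Gamma_h(\varpi_t;\mathbf w)-C\gamma^2 .$$

Freedman's (1975) inequality states that a martingale with increments $O(1)$ and total conditional variance at most $V$ exceeds $C(\sqrt{Va}+a)$ with probability at most $e^{-a}$. Here $V=O(n\gamma^2)$. Take $a=C'n\gamma^2$, with $C'$ large enough for a union bound over stages, blocks, patches and pairs, at total failure probability $\delta/4$. This gives

$$\eta\sum\nolimits'\Gamma_h(\varpi_t;\mathbf w)\lesssim n\gamma^2 .$$

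Each patched round has $|\Gamma_h|\le2B$. Since $\Gamma_h$ is affine in the rule,

$$\Gamma_h(\bar\varpi;\mathbf w)\lesssim\gamma^2/\eta+B\gamma^2\lesssim B\sqrt\kappa\,\gamma .$$

Undoing the rounding of $\mathbf w$ costs at most $2/N$. ∎

**Putting things together.** Let $\tilde\pi_h\in\hat\Pi_h$ be the candidate for the guess of Lemma C.2. In (b), apply the lemma to the patch that the adversary chose. In (c), average the lemma over the clean blocks; passing to the computed candidate then changes $\Gamma_h$ by at most $B\tau=16B\gamma$.

By Lemma C.1, the critic's pairs $(w_h,w_h^\circ)$ for $\tilde\pi$ satisfy the conditions of Lemma C.2. So (10) gives

$$\mathrm{SubOpt}(\hat\pi)\lesssim HB\sqrt\kappa\,\gamma\lesssim L^2H^2\sqrt\kappa\,\mathcal E$$

with probability at least $1-\delta$. ∎
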